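# Bayesian Persuasion Without a Clue on Exponentially Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds a sender needs in order to learn a near-optimal signaling scheme when they know *neither* the prior *nor* the receiver's utilities. With $d$ states and a fixed number $n$ of actions, the known guarantee grows at least as $d^n$, which is of no use when states are described by many attributes. We show that $d$ can be replaced by $\log d$. If utilities belong to a class of dimension $P$ and every action can be induced with a constant margin, then $\widetilde{\mathcal O}(P/\gamma^2)\cdot(\log d)^{\mathcal O(n)}$ rounds suffice to learn a $\gamma$-optimal scheme, under *every* prior. We also prove a lower bound of $(\log d)^{n-2-o(1)}$ on instances where knowing either the prior or the utilities brings the cost down to $\mathcal O(\log\log d)$. Thus, lacking both clues is exponentially harder than lacking one. Finally, we show that a vanishing amount of noise in the receiver's utilities raises the cost to $d^{\Omega(1)}$.

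## 1 Introduction

In *Bayesian persuasion* [Kamenica and Gentzkow, 2011], a sender who observes a state of nature commits to a signaling scheme in order to steer the action of a receiver. An optimal scheme depends on the prior over states and on the receiver's utilities. Bacchiocchi et al. [2024a] showed that a sender who knows neither can still learn to persuade, by watching the receiver's best responses. Their algorithm reconstructs best-response regions exactly, and its sample complexity scales with $\binom{d+n}{d}$ for $d$ states and $n$ actions.

In applications, a state is a product listing or an applicant's file, so $d$ is exponential in the number of attributes. The prior cannot be estimated, and even a bound linear in $d$ is vacuous. One can reasonably assume that utilities come from a model with few parameters, and in supervised learning this would make the size of the domain irrelevant. In persuasion, however, a best response depends on products of prior probabilities and utilities. These products have no structure even when the utilities do.

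This raises two questions. *Can a sender without a clue learn on a huge state space? And is lacking both clues substantially harder than lacking one?* In the bounds of Bacchiocchi et al. [2024a], knowing the prior saves only a factor $1/\gamma$.

### 1.1 Original contributions

We answer both questions in the affirmative. For fixed $n\ge3$, a fixed small margin and accuracy, and a class of $2^P$ utility functions, our results are as follows.

| The sender knows | Number of rounds | Result |
|---|---|---|
| the utilities | $\mathcal O(1)$ | Theorem 4 |
| the prior | $\mathcal O(P)$ | Theorem 4 |
| neither | at most $P\,(\log d)^{\mathcal O(n)}$ | Theorem 1 |
| neither | at least $(\log d)^{n-2-o(1)}$, with $P=\mathcal O(\log\log d)$ | Theorem 2 |

Theorem 1 also covers infinite classes, such as linear models and neural networks with bounded weights. It needs no assumption on the prior or on bit-complexity. With *no* structure on utilities, it gives $d\,(\log d)^{\mathcal O(n)}$ rounds in place of $d^n$. With a constant margin and arbitrary $n$, it gives $P\cdot n^{\mathcal O(\log\log (nd))}$ rounds, so the exponential dependence on $n$ disappears as well.

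The theorem relies on a margin and on exact best responses, and we show that neither can be dropped (Section 2.2 and Theorem 3). Our bounds concern the number of rounds, and the algorithm is not computationally efficient. It yields regret of order $T^{2/3}$. We leave open whether $\sqrt T$ regret is compatible with a polylogarithmic dependence on $d$.

### 1.2 Related works

The closest work is Bacchiocchi et al. [2024a], from which we take the model, the representation of schemes by *slices*, and the way of querying a slice. Other works learn the receiver's type or utilities under a known prior [Castiglioni et al., 2020; Feng et al., 2022], or the prior under known utilities [Zu et al., 2021; Li and Lin, 2025]. Recent ones learn a receiver's bias [Pan et al., 2026] or private information [Vurankaya and Topcu, 2026]. Large state spaces are handled by Dughmi and Xu [2016] and Wu et al. [2022], where the sender knows the receiver's utilities. Learning from best responses is also studied in Stackelberg games [Blum et al., 2014; Peng et al., 2019; Bacchiocchi et al., 2024b].

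We borrow several tools:

- heavy-tailed rescaling and hashing from data streams [Cormode and Muthukrishnan, 2005; Andoni et al., 2011; Jowhari et al., 2011];
- sparsification of posteriors [Cheng et al., 2015];
- the boosting argument of Trevisan et al. [2009];
- gradients from membership queries [Lee et al., 2018].

Our lower bounds draw on normalized stable distributions [Kingman, 1975], small-bias spaces [Naor and Naor, 1993], and the hardness of parities for statistical queries [Kearns, 1998]. We prove the versions that we need.

## 2 Preliminaries

### 2.1 Bayesian persuasion

There are a set $\Theta$ of $d\ge2$ states, a prior $\mu$ over $\Theta$ (possibly without full support), and a set $\mathcal A$ of $n\ge2$ actions. The receiver's and the sender's utilities are $u_\theta(a)\in[0,1]$ and $u^{\rm s}_\theta(a)\in[0,1]$.

A *signaling scheme* $\phi$ has finitely many signals and sends $s$ with probability $\phi_\theta(s)$ in state $\theta$. The vector $\phi(s)\in[0,1]^\Theta$ is the *slice* of $s$. Slices sum to the all-ones vector $\mathbf 1$. We write $e_\theta$ for unit vectors and $\odot$ for the entrywise product. For $x\in\mathbb R^\Theta$, let
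$$
\mu(x):=\sum_\theta\mu_\theta x_\theta,\qquad h_{ab}(\theta):=u_\theta(a)-u_\theta(b),\qquad g_{ab}(x):=\mu(x\odot h_{ab}),\qquad g_a(x):=\min_{b\ne a}g_{ab}(x).
$$
A signal with slice $x$ is sent with probability $\mu(x)$. The receiver then plays a best response $a(x)$, that is, an action with $g_{a(x)}(x)\ge0$. Ties are broken in favor of the sender and then by a fixed order. We denote by $u^{\rm s}(\phi)$ the sender's expected utility and by $\mathrm{OPT}$ its maximum. A scheme is *$\gamma$-optimal* if $u^{\rm s}(\phi)\ge\mathrm{OPT}-\gamma$.

### 2.2 Learning on large state spaces

The sender knows $u^{\rm s}$ and a class $\mathcal U$ containing $u$. At round $t$, they commit to a scheme, observe an independent state $\theta^t\sim\mu$, send a signal, and observe the action $a^t$. To *query* a slice $x$, they commit to the slices $x$ and $\mathbf 1-x$ until the first signal is sent. This reveals $a(x)$ after $1/\mu(x)$ rounds in expectation.

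**Definition 1 (Dimension).** The class $\mathcal U$ has *dimension* $P\ge1$ if, for every $\kappa\in(0,1/2]$, there is a set $\mathcal U_\kappa$ of at most $\kappa^{-P}$ utility functions such that each member of $\mathcal U$ is entrywise within $\kappa$ of one of them.

A finite class has dimension $\log_2(2|\mathcal U|)$. A model that is $C$-Lipschitz ($C\ge1$, in sup norms) in $p$ parameters from $[0,1]$ has dimension $p\log_2(2C)$. The class of all utilities has dimension $nd$, so we may assume $P\le nd$.

A *plan* using the actions in $\mathcal B\subseteq\mathcal A$ is a tuple $x=(x^a)_{a\in\mathcal B}$ of slices with $\sum_a x^a\le\mathbf 1$. Its value is $V(x):=\sum_{a,\theta}\mu_\theta x^a_\theta u^{\rm s}_\theta(a)$.

**Definition 2 (Margin).** For $D\in(0,1]$, let $\mathcal A_D$ be the set of actions $a$ such that $g_a(x)\ge D$ for some slice $x$. Let $\mathrm{OPT}_D$ be the largest value of a plan that uses $\mathcal A_D$ and has $g_a(x^a)\ge0$ for all $a\in\mathcal A_D$. An instance is *$D$-regular* if $\mathcal A_D=\mathcal A$.

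In a $D$-regular instance, $\mathrm{OPT}_D=\mathrm{OPT}$ by the revelation principle. Regularity is an ex-ante version of the conditions used by Zu et al. [2021] and Li and Lin [2025]. The sender is given $D$, but not the slices that attain the margin.

**Why we need a margin.** Suppose that the sender gets $1$ if the receiver accepts and $0$ otherwise. State $\theta_0$ has probability $1/2$, and the other states are equally likely. The receiver's gain from accepting is $-1/d$ in $\theta_0$, $+1$ in a hidden state $\theta^*$, and $-1$ elsewhere. Then $|\mathcal U|<d$ and $\mathrm{OPT}\ge1/2$. However, any nonzero slice is accepted for at most two choices of $\theta^*$, so $\Omega(d)$ rounds are necessary.

In the upper bounds, we let
$$
m:=\lceil 32\ln(2n)/D^2\rceil,\qquad k:=\min\{n,m\}.
$$
Since $k\ge\ln(2n)$, we have $n\le e^k$ and $m\le 33k/D^2$.

## 3 Warm-up: One signaling scheme finds every action

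An action may be a best response only on a tiny region of slices. It becomes visible if the posterior concentrates on a few states drawn at random from $\mu$. With a known prior, the sender could produce such posteriors by hiding the true state among decoys sampled from $\mu$. We show that heavy-tailed slices do the same job for all priors at once.

Let $R:=\lceil112kd/D^2\rceil^2$ and $L:=1+\ln R$. Let $X:=X^1+\dots+X^k$, where the entries $X^j_\theta$ are independent and take the value $i\in\{1,\dots,R\}$ with probability proportional to $i^{-2}$. The *probing scheme* has one signal for each value $x$ of $X$, with
$$
\phi_\theta(x):=x_\theta\,\mathbb P[X=x]\,/\,\mathbb E[X_\theta].
$$
Since $\mathbb E[X_\theta]$ does not depend on $\theta$, the slice of signal $x$ is proportional to $x$. Let $\bar y^a_\theta$ be the probability that the receiver plays $a$ in state $\theta$ under this scheme.

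**Lemma 1.** *Let $M:=28kL/D$ and $\delta:=\frac14\big(\frac{D}{32mM^2}\big)^k$, so that $1/\delta=(k\log d/D)^{\mathcal O(k)}$. For every prior, every utility function, and every $a\in\mathcal A_D$, we have $g_a(\bar y^a)\ge2\delta$.*

The reason is that $\mu_\theta X^j_\theta$ is large with probability proportional to $\mu_\theta$. Thus, each $X^j$ occasionally plants a spike in the posterior, at a state that is essentially a sample from the unknown prior.

## 4 Learning to persuade on exponentially many states

Our algorithm has to overcome three obstacles.

The **first** is that the slices $\bar y^a$ cannot be learned, since they depend on the whole prior. We replace them with explicit slices $y^a$, called *anchors*, that retain half of the margin.

The **second** is that there are too many plans to evaluate from few states. We restrict attention to a small set $\Phi$ of *candidates* that does not depend on the prior.

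The **third** is that a violated incentive constraint has $d$ unstructured coefficients. We estimate it only on the candidates, by making the receiver compute a sketch of it.

Algorithm 1 describes one trial. It uses the parameters
$$
\epsilon:=\frac{\gamma}{20n},\qquad \sigma:=\epsilon\delta,\qquad \kappa:=\frac{\epsilon\sigma^2}{32n^2},\qquad J:=n\Big\lceil\log_2\frac2\epsilon\Big\rceil,\qquad \beta:=\frac1{100nJ}.
$$
Here $\widehat\mu$ is an empirical distribution of states and $\widehat V$ is the value computed under $\widehat\mu$. For a slice $x$, we let $q(x)$ be the smallest integer power of two that is at least $\widehat\mu(x)+2\epsilon$.

> **Algorithm 1** `Sketch-and-Persuade`
>
> 1. $(y^a)_{a\in\mathcal A}\gets$ `Find-Anchors`.
> 2. $(\Phi,\widehat\mu)\gets$ `Build-Candidates`, and $\mathcal C\gets\Phi$.
> 3. Pick $x\in\mathcal C$ maximizing $\widehat V$. For each action $a$ used by $x$, query
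> $$z^a:=(x^a+6\epsilon y^a+\sigma\mathbf 1)/(1+7n\epsilon).$$
> 4. If $a(z^a)=a$ for all such $a$, **return** the scheme with slices $z^a$ and $\mathbf 1-\sum_az^a$.
> 5. Pick $a$ with $a(z^a)\ne a$, and let $\widehat\ell\gets$ `Sketch-Cut`$(a,x^a)$.
> 6. Remove from $\mathcal C$ every $\tilde x$ that uses $a$ and has $q(\tilde x^a)\le q(x^a)$ and $\widehat\ell(\tilde x^a)>2\epsilon$.
> 7. If this was the $J$-th cut for $a$, remove all candidates using $a$. Go to Line 3.

Repeating the trial and keeping the empirically best output gives our main result.

**Theorem 1.** *Let $\mathcal U$ have dimension $P$, let $D\in(0,1]$, and let $\gamma,\eta\in(0,1)$. There is an algorithm that, for every prior and every $u\in\mathcal U$, uses at most*
$$
\frac{P}{\gamma^2}\left(\frac{k\log d}{D}\right)^{\mathcal O(k)}\operatorname{polylog}\frac{2}{\gamma\eta}
$$
*rounds and returns, with probability at least $1-\eta$, a scheme with $u^{\rm s}(\phi)\ge\mathrm{OPT}_D-\gamma$. In $D$-regular instances, this scheme is $\gamma$-optimal.*

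Write the bound as $\widetilde{\mathcal O}(C/\gamma^2)$. Committing to the output with $\gamma=(C/T)^{1/3}$ and $\eta=1/T$ gives regret $\widetilde{\mathcal O}(C^{1/3}T^{2/3})$ against $\mathrm{OPT}_D$ over $T$ rounds.

### 4.1 Phase 1: `Find-Anchors`

The procedure runs the probing scheme for $T_1$ rounds. Let $\widehat{\mathbb E}$ denote averages over these rounds. Let $\mathcal H$ be the set of functions $\theta\mapsto u'_\theta(a)-u'_\theta(b)$ with $u'\in\mathcal U_\kappa$ and $a,b\in\mathcal A$.

For each action $a$, the procedure labels round $t$ with $\alpha^t:=\mathbb 1[a^t=a]$ and starts from $y=0$. As long as some $h\in\mathcal H$ has $\widehat{\mathbb E}[(\alpha-y)h]>\delta/4$, it adds $\delta h/4$ to $y$ and clips the entries to $[0,1]$. The final vector is $y^a$.

**Lemma 2.** *For a suitable $T_1=\mathcal O(\delta^{-4}P\log(n/\kappa))$, the following event $\mathcal E_1$ has probability at least $0.9$: $g_a(y^a)\ge\delta$ for every $a\in\mathcal A_D$.*

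### 4.2 Phase 2: `Build-Candidates`

Let $\Lambda:=4/\sigma$. A candidate is specified by a set $\mathcal B\subseteq\mathcal A$, a function $u'\in\mathcal U_\kappa$, and multipliers $\lambda_{ab}\in[0,\Lambda]$ that are multiples of $2\Lambda\kappa$. For each state, $(x^a_\theta)_{a\in\mathcal B}$ is the Euclidean projection onto $\{p\in\mathbb R^{\mathcal B}_{\ge0}:\sum_ap_a\le1\}$ of the vector
$$
\frac1\epsilon\Big(u^{\rm s}_\theta(a)+\sum_{b\ne a}\lambda_{ab}\big(u'_\theta(a)-u'_\theta(b)\big)\Big)_{a\in\mathcal B}.\tag{1}
$$
Hence $\log|\Phi|=\mathcal O((P+n^2)\log(n/\sigma))$.

**Lemma 3.** *Some $x^\circ\in\Phi$ uses exactly the actions in $\mathcal A_D$, has $V(x^\circ)\ge\mathrm{OPT}_D-\epsilon$, and satisfies $g_a(x^{\circ,a})\ge-\sigma$ for all $a\in\mathcal A_D$.*

The procedure computes $\widehat\mu$ from $T_2=\mathcal O(\epsilon^{-2}\log(n|\Phi|))$ fresh states. Let $\mathcal E_2$ be the event that $V(x)$ and all the $\mu(x^a)$ are estimated within $\epsilon$ for every $x\in\Phi$. By Hoeffding's inequality, $\mathbb P[\mathcal E_2]\ge0.9$.

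### 4.3 Phase 3: `Sketch-Cut`

When $g_a(y^a)\ge\delta$, define the linear functionals $\ell_{ab}(x):=-g_{ab}(x)/g_{ab}(y^a)$ and let $G(x):=\max_{b\ne a}\ell_{ab}(x)$. The number $G(x)$ is the amount of anchor that must be added to $x$ for $a$ to become a best response, so it can be measured by bisection.

Near a randomly perturbed point, $G$ coincides with a single $\ell_{ab}$, and finite differences give linear measurements of it. A few of these measurements suffice to sample states in proportion to the absolute coefficients of $\ell_{ab}$. The procedure, specified in Appendix B, returns the resulting sparse estimate $\widehat\ell$.

**Lemma 4.** *Under $\mathcal E_2$, every call to* `Sketch-Cut` *takes $\frac{\log|\Phi|}{\beta\epsilon^2\delta^4}\operatorname{polylog}(nd/\sigma)$ rounds in expectation. If moreover $g_a(y^a)\ge\delta$, then with probability at least $1-5\beta$ there is an action $b\ne a$ such that:*

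1. *$\ell_{ab}(x^a)\ge3\epsilon$;*
2. *$|\widehat\ell(\tilde x^a)-\ell_{ab}(\tilde x^a)|<\epsilon$ for every $\tilde x\in\Phi$ that uses $a$ and has $q(\tilde x^a)\le q(x^a)$.*

The weights $q$ are what gives the rate $1/\gamma^2$. A slice of weight $q$ costs about $1/q$ rounds per query, but slices of that weight need only about $q/\epsilon^2$ measurements.

## 5 Lower bounds for persuasion on large state spaces

Our first lower bound shows that the factor $(\log d)^{\mathcal O(n)}$ in Theorem 1 is optimal up to the constant in the exponent.

**Theorem 2.** *Fix $n\ge3$ and $D=1/(16(n-1)^2)$. For every large multiple $d$ of $n-1$, there are a function $u^{\rm s}$ and a class $\mathcal U$ of size $\mathcal O_n((\log d)^{2n-1})$ with the following property. Any algorithm that returns a $1/8$-optimal scheme with probability at least $1/2$ on all $D$-regular instances with $u\in\mathcal U$ needs*
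$$
\Omega_n\big((\log d/\log\log d)^{n-2}\big)
$$
*rounds.*

In the proof, the sender's preferred action is unlikely to appear unless the posterior has $n-1$ spikes of comparable size. Prior probabilities are random and spread over many scales. Whatever slice is used, spikes at one scale are usually drowned by the states at smaller scales.

The second lower bound shows that Theorem 1 needs precise best responses.

**Theorem 3.** *Let $n=2$ and let $d=2^p+1$ be large. There are a function $u^{\rm s}$, a class with $|\mathcal U|<d$, and a pair $(\theta,a)$ with the following property. Suppose that, in every round, $u_\theta(a)$ is multiplied by a fresh factor that is uniform in $[1-d^{-1/20},1]$ and hidden from the sender. Then no algorithm using at most $d^{1/20}$ rounds returns a $1/20$-optimal scheme with probability at least $9/10$ on all $1/10$-regular instances.*

Here regularity refers to the noiseless utilities, and optimality to the noisy receiver. The proof shows that noisy best responses are as uninformative about a hidden parity as statistical queries.

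## 6 The sample complexity with one clue

Either clue removes the dependence on $d$ altogether.

**Theorem 4.** *Up to a factor $\operatorname{polylog}(2/(\gamma\eta))$, the guarantee of Theorem 1 can be achieved in:*

1. *$\gamma^{-2}\log(2|\mathcal U|)\,(k/D)^{\mathcal O(k)}$ rounds, if $\mathcal U$ is finite and the sender knows $\mu$;*
2. *$\gamma^{-2}(n/D)^{\mathcal O(1)}$ rounds, if the sender knows $u$.*

Part 2 is close in spirit to the sampling result of Dughmi and Xu [2016]. On the instances of Theorem 2, a sender with either clue needs $\mathcal O_n(\log\log d)$ rounds, while a sender with neither needs $(\log d)^{n-2-o(1)}$. This is the exponential separation announced in the introduction.

# Appendix

Appendices A, B, C and D contain the proofs for Sections 3, 4, 5 and 6, respectively. Symbols introduced inside a proof are local to it.

## A Omitted proofs from Section 3

**Proof of Lemma 1.** Fix $a\in\mathcal A_D$. Call a tuple $(\theta_1,\dots,\theta_k)$ *good* if every $\mu_{\theta_j}\ge D/(2d)$ and some probability vector $\lambda$ has $\sum_j\lambda_jh_{ab}(\theta_j)\ge D/4$ for all $b\neq a$.

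*Good tuples are common.* Take a slice with $g_a(x)\ge D$ and set it to zero on the states with $\mu_\theta<D/(2d)$. Now $\mu(x)\ge g_a(x)\ge D/2$. The posterior $\xi:=\mu\odot x/\mu(x)$ therefore satisfies $\xi\le2\mu/D$ and $\mathbb E_\xi[h_{ab}]\ge D/2$ for all $b\ne a$.

Draw $m$ states from $\xi$. By Hoeffding's inequality, with probability at least $1/2$ all the $n-1$ empirical means are at least $D/4$. In that case some $k$ of the draws form a good tuple. This is immediate if $k=m$, and it follows from Carathéodory's theorem in $\mathbb R^{n-1}$ if $k=n$. A union bound over the choices of $k$ draws gives $\xi^{\otimes k}(\text{good})\ge1/(2m^k)$. Hence
$$
\mu^{\otimes k}(\text{good})\ge\tfrac12\big(D/(2m)\big)^k.\tag{2}
$$

*Planting a tuple.* We have $\mathbb P[X^j_\theta=i]\ge1/(2i^2)$ for $i\le R$, and $\mathbb E[X^j_\theta]\le L$. Fix a good tuple with weights $\lambda$. Let $E_j$ be the event that
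$$
\mu_{\theta_j}X^j_{\theta_j}\in(2L+M\lambda_j,\ 2L+M\lambda_j+2]\qquad\text{and}\qquad\sum_{\theta\ne\theta_j}\mu_\theta X^j_\theta\le2L.
$$
At least $1/\mu_{\theta_j}$ integers satisfy the first condition. Each of them is at most $2M/\mu_{\theta_j}\le L\sqrt R\le R$. So the first condition has probability at least $\mu_{\theta_j}/(8M^2)$. The second is independent of it and has probability at least $1/2$ by Markov's inequality. Thus
$$
\mathbb P\Big[\bigcap_jE_j\Big]\ge\prod_j\frac{\mu_{\theta_j}}{16M^2}.
$$
On this event, $\theta_j$ is the only state with $\mu_\theta X^j_\theta>2L$, so the events of different tuples are disjoint. Moreover, $\mu\odot X^j-M\lambda_je_{\theta_j}$ is nonnegative with mass at most $6L$. Hence $g_a(X)\ge MD/4-6kL=kL$. Summing over good tuples and using (2), we get $\mathbb P[g_a(X)\ge kL]\ge2\delta$.

*Conclusion.* For $b\ne a$,
$$
g_{ab}(\bar y^a)=\mathbb E\big[g_{ab}(X)\,\mathbb 1[a\text{ is played on signal }X]\big]\,/\,\mathbb E[X_\theta].
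$$
The integrand is nonnegative, since $a$ is played only when it is a best response. It is at least $kL\ge\mathbb E[X_\theta]$ whenever $g_a(X)\ge kL$. ∎

## B Omitted proofs and sub-procedures from Section 4

**Proof of Lemma 2.** Each update lowers $\widehat{\mathbb E}[(\alpha-y)^2]$ by at least $2(\delta/4)^2-(\delta/4)^2$, and clipping does not raise it. So there are at most $16/\delta^2$ updates, and $y^a$ lies in a fixed set $\mathcal Y$ of size at most $(|\mathcal H|+1)^{16/\delta^2}$.

We have $\mathbb E[\alpha^th_{ab}(\theta^t)]=g_{ab}(\bar y^a)$. By Lemma 1, Hoeffding's inequality and a union bound, with probability at least $0.9$:

- $|\widehat{\mathbb E}[yh]-\mu(y\odot h)|\le\delta/4$ for all $y\in\mathcal Y$ and $h\in\mathcal H$;
- $\widehat{\mathbb E}[\alpha h_{ab}]\ge7\delta/4$ for all $a\in\mathcal A_D$ and $b\ne a$, where $\alpha$ are the labels of $a$.

Choose $h\in\mathcal H$ within $2\kappa$ of $h_{ab}$. By the stopping rule and $\kappa\le\delta/16$,
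$$
g_{ab}(y^a)\ge\widehat{\mathbb E}[y^ah]-\tfrac\delta4-2\kappa\ge\widehat{\mathbb E}[\alpha h]-\tfrac\delta2-2\kappa\ge\tfrac{7\delta}4-\tfrac\delta2-4\kappa\ge\delta.\qquad∎
$$

**Proof of Lemma 3.** For plans $x$ using $\mathcal A_D$ and multipliers $\lambda_{ab}\in[0,\Lambda]$, let
$$
\mathcal L(x,\lambda):=V(x)-\frac\epsilon2\sum_{a,\theta}\mu_\theta(x^a_\theta)^2+\sum_{a}\sum_{b\ne a}\lambda_{ab}\,g_{ab}(x^a).
$$
This function is concave in $x$ and linear in $\lambda$ on compact convex sets, so it has a saddle point $(x^*,\lambda^*)$. It separates over states. Hence $x^*$ is the projection of (1) with parameters $(u,\lambda^*)$ wherever $\mu_\theta>0$, and we define it by that formula elsewhere.

Comparing with a plan that attains $\mathrm{OPT}_D$ gives $\min_\lambda\mathcal L(x^*,\lambda)\ge\mathrm{OPT}_D-\epsilon/2$. Therefore $V(x^*)\ge\mathrm{OPT}_D-\epsilon/2$. Since $V\le1$, also $g_{ab}(x^{*,a})\ge-2/\Lambda=-\sigma/2$.

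Round $\lambda^*$ down to the grid and replace $u$ with a nearest $u'\in\mathcal U_\kappa$. Each coordinate of (1) moves by at most $4n\Lambda\kappa/\epsilon$. Projections are nonexpansive in $\ell_2$, so in each state the plan moves by at most $4n^2\Lambda\kappa/\epsilon=\sigma/2$ in $\ell_1$. Thus $V$ and every $g_{ab}$ change by at most $\sigma/2\le\epsilon/2$. ∎

**The procedure `Sketch-Cut`.** Let $q:=q(x^a)$ and
$$
\rho:=\frac{\epsilon^2\delta}{24q\ln(2|\Phi|/\beta)},\qquad K:=\frac{1+\ln(d/\beta)}{\beta\delta},\qquad\nu:=\frac{\sigma\beta}{n^2d},\qquad\zeta:=\frac{\rho\beta}{8d}.
$$

Draw $\bar x$ uniformly from $x^a+[\sigma,2\sigma]^\Theta$. To evaluate $G$ at a point $x'\in\bar x+[0,\nu]^\Theta$, bisect over $t\in[0,2/\delta]$ by querying $\frac\delta4(x'+ty^a)$, and keep the lower half of the interval when the answer is $a$. To *measure* a vector $v\in[0,d/\beta]^\Theta$, set $c:=\nu\beta/d$ and compute $(G(\bar x+cv)-G(\bar x))/c$, using a fixed number of bisection steps that gives error at most $\zeta$. Given $\bar x$, the result is a deterministic function of $v$. Let $\bar\ell_\theta$ be the result for $v=e_\theta$.

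1. Draw independent uniform $U_\theta\in(0,1]$ and let $r_\theta:=\min\{1/U_\theta,\,d/\beta\}$.
2. Repeat $\mathcal O(\log(d/\beta))$ times: assign the states independently and uniformly to $\lceil32K/\rho\rceil$ buckets, and measure the restriction of $r$ to each bucket. Let $\widehat w_\theta$ be the median of the results for the buckets containing $\theta$.
3. Let $I:=\{\theta:|\widehat w_\theta|\ge\rho/2\}$. If $|I|>4K/\rho$, return $\widehat\ell=0$.
4. Measure $e_\theta$ for $\theta\in I$. Return the functional whose coefficients are zero outside $I$ and, on $I$,
$$
\widehat\ell_\theta:=\operatorname{sign}(\bar\ell_\theta)\,\max\{|\bar\ell_\theta|,\rho\}\;\mathbb 1\big[U_\theta\le|\bar\ell_\theta|/\rho\big].\tag{3}
$$

**Proof of Lemma 4.** *Cost.* Under $\mathcal E_2$, every slice $x'$ of a candidate satisfies $\mu(x')+\epsilon\le q(x')\le6(\mu(x')+\epsilon)$. Each queried vector is a slice, and it is sent with probability at least $\frac\delta4(\mu(x^a)+\sigma)\ge\delta^2q/24$. There are $\mathcal O(K\log(d/\beta)/\rho)$ measurements, each with $\mathcal O(\log(nd/\sigma))$ queries. In the product the factor $q$ cancels, which gives the stated bound.

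*Isolating one constraint.* Assume $g_a(y^a)\ge\delta$. The coefficient of $\ell_{ab}$ at $\theta$ is at most $\mu_\theta/\delta$ in absolute value, so $G$ is $(1/\delta)$-Lipschitz in the sup norm. On a positive multiple of $x'+ty^a$, the answer $a$ implies $t\ge G(x')$, and any other answer implies $t\le G(x')$.

Since $a(z^a)\ne a$, we have $G(x^a+\sigma\mathbf 1)\ge6\epsilon$. Hence $G(\bar x)\ge5\epsilon$, and $G$ takes values in $(0,2/\delta]$ on $\bar x+[0,\nu]^\Theta$. So the bisections are valid. Let $b$ attain the maximum in $G(\bar x)$ and write $\ell:=\ell_{ab}$. Then $\ell(x^a)\ge5\epsilon-2\sigma/\delta=3\epsilon$, which is the first claim.

Let $f$ be a nonzero difference of two of the functionals $\ell_{ab'}$. The variable $f(\bar x)$ has density at most $1/(\sigma\|f\|_\infty)\le d/(\sigma\|f\|_1)$. Thus $|f(\bar x)|\le\nu\|f\|_1$ has probability at most $2\beta/n^2$. Except with probability $\beta$, this happens for no pair, and then $G=\ell$ on $\bar x+[0,\nu]^\Theta$. Fix such an $\bar x$. Measuring $v$ now returns $\ell(v)$ up to $\zeta$.

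*Locating the sample.* Let $w:=r\odot\ell$. Except with probability $\beta$, all $r_\theta$ equal $1/U_\theta$. Since $\mathbb E\|w\|_1\le\beta K$, we have $\|w\|_1\le K$ except with probability $\beta$.

Given such a $w$, the other states in the bucket of $\theta$ contribute at most $\rho/32$ in expected absolute value. So they contribute at most $\rho/8$ with probability at least $3/4$. By a Chernoff bound on the medians, $\|\widehat w-w\|_\infty\le\rho/8+\zeta\le\rho/4$ except with probability $\beta$.

Every state in $I$ then has $|w_\theta|\ge\rho/4$, so $|I|\le4K/\rho$. Every state at which (3) is nonzero has $r_\theta|\bar\ell_\theta|\ge\rho$, hence $|w_\theta|\ge7\rho/8$, and lies in $I$. Therefore the output coincides with the *ideal* estimator that applies (3) to all states.

*Accuracy.* The ideal estimator has independent coefficients. The coefficient at $\theta$ has mean $\bar\ell_\theta$, lies within $\rho$ of its mean, and has variance at most $\rho|\bar\ell_\theta|$. If $q(\tilde x^a)\le q$, then $\mu(\tilde x^a)\le q$. Its value at $\tilde x^a$ thus has variance at most $\rho(q/\delta+d\zeta)\le2\rho q/\delta$, where we use $\rho\le\epsilon\le q$. By Bernstein's inequality, it deviates from its mean by $\epsilon/2$ or more with probability at most
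$$
2\exp\!\big(-\epsilon^2\delta/(24\rho q)\big)=\beta/|\Phi|.
$$
The mean is within $d\zeta<\epsilon/2$ of $\ell(\tilde x^a)$. A union bound over $\Phi$ proves the second claim. The failure probabilities sum to $5\beta$. ∎

**Proof of Theorem 1.** A trial makes at most $nJ$ cuts. The candidate with $\mathcal B=\varnothing$ is never removed and always passes Line 4, so the trial returns a scheme. With probability at least $0.8-5\beta nJ=0.75$, both $\mathcal E_1$ and $\mathcal E_2$ hold and all cuts for actions in $\mathcal A_D$ satisfy Lemma 4. Assume this.

Consider a cut for $a\in\mathcal A_D$, with action $b$ and weight $q$. After it, every surviving candidate that uses $a$ and has $q(\tilde x^a)\le q$ satisfies $\ell_{ab}(\tilde x^a)<3\epsilon$. By the first claim of Lemma 4, the pair $(b,q)$ never occurs again for $a$. There are at most $\lceil\log_2(2/\epsilon)\rceil$ weights, so $a$ receives fewer than $J$ cuts.

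The candidate of Lemma 3 has $\ell_{ab}(x^{\circ,a})\le\sigma/\delta=\epsilon$, so these cuts do not remove it. Cuts for other actions do not affect it. Hence the candidate $x$ that passes Line 4 has $\widehat V(x)\ge\widehat V(x^\circ)$, and $V(x)\ge\mathrm{OPT}_D-3\epsilon$. The slices $z^a$ sum to at most $\mathbf 1$, and their responses have been observed directly. Therefore
$$
u^{\rm s}(\phi)\ge V(x)/(1+7n\epsilon)\ge\mathrm{OPT}_D-10n\epsilon=\mathrm{OPT}_D-\gamma/2 .
$$

Each query in Line 3 takes at most $2/\sigma$ rounds in expectation. Adding $T_1$, $T_2$ and the cost in Lemma 4, the expected length of a trial under $\mathcal E_2$ is at most
$$
P\gamma^{-2}(n/\delta)^{\mathcal O(1)}\operatorname{polylog}(d/\gamma).
$$
Stop a trial after ten times this bound, returning an arbitrary scheme. By Markov's inequality, it still succeeds with probability at least $1/2$.

Run $\lceil\log_2(2/\eta)\rceil$ trials. Play each output long enough to estimate all their values within $\gamma/4$ with probability $1-\eta/2$, and return the best. The bound on the rounds follows from Lemma 1 and $n\le e^k$. ∎

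## C Omitted proofs from Section 5

### C.1 Proof of Theorem 2

Let $r:=n-1$. Hidden constants depend on $r$.

*Utilities.* Split $\Theta$ into equal blocks $\Theta_1,\dots,\Theta_r$, and let $\epsilon_0:=(\ln d)^{-r}$. Choose a multiset $\Sigma\subseteq\{\pm1\}^\Theta$ such that:

- every product of between $1$ and $2r$ distinct coordinates has average at most $\epsilon_0$ in absolute value;
- every member has at least one third of plus signs in each block.

By Hoeffding's inequality, $\mathcal O(\ln d/\epsilon_0^2)$ random vectors suffice.

The actions are $a_0,\dots,a_r$. The sender gets $1$ from $a_0$ and $0$ otherwise. For $\chi\in\Sigma$, let $S:=\{\theta:\chi_\theta=1\}$ and $c:=1+1/(4r)$, and define
$$
u_\theta(a_i):=\mathbb 1[\theta\in\Theta_i]\quad(i\ge1),\qquad u_\theta(a_0):=\frac cr\,\mathbb 1[\theta\in S].
$$

If $a_0$ is a best response at a posterior $\xi$, then $\xi(\Theta_i)\le c\,\xi(S)/r$ for all $i$. This forces $\xi(\Theta\setminus S)\le1/(4r)$ and $\xi(\Theta_i)\ge1-(r-1)c/r\ge3/(4r)$. So $\sum_{\theta\in\Theta_i}\xi_\theta\chi_\theta\ge1/(4r)$ in every block. Apply Markov's inequality to the product of the squares of these sums, and expand. For fixed $\xi$ and uniform $\chi\in\Sigma$, we get
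$$
\mathbb P_\chi[a_0\text{ is a best response at }\xi]\le(4r)^{2r}\Big(\prod_{i=1}^r\sum_{\theta\in\Theta_i}\xi_\theta^2+\epsilon_0\Big).\tag{4}
$$

For $y\in\mathbb R^\Theta_{\ge0}$, let $Q_i(y):=\sum_{\theta\in\Theta_i}y_\theta^2$ and $f(y):=\|y\|_1^{1-2r}\prod_iQ_i(y)$, with $f(0):=0$. Then $0\le f(y)\le\|y\|_1$, and all partial derivatives of $f$ are at most $2r$ in absolute value.

*Prior.* Let $R:=d^{1/4}$ and $L:=\ln d/(4r\ln\ln d)$, so that $R^{1/L}=(\ln d)^r$. Let $W$ have density $c_0w^{-2+1/L}$ on $[1,R]$. For large $d$, we have $c_0\in[1/2,2]$. Let $Z_0:=L+W$, let $Z$ have independent entries distributed as $Z_0$, and set $\mu:=Z/\|Z\|_1$. For $1\le v\le R$,
$$
\mathbb E[L+\min\{W,v\}]\ge L+c_0L(v^{1/L}-1)\ge\tfrac12Lv^{1/L}.\tag{5}
$$
In particular, $\mathbb EZ_0\ge L^{r+1}/2$.

By Hoeffding's inequality, with probability $1-e^{-\Omega(\sqrt d)}$ we have $\|Z\|_1\ge d\,\mathbb EZ_0/2$ and $\mu(\Theta_i\cap S)\ge1/(4r)$ for all $i$. In that case, the slice with mass exactly $1/(4r)$ in each $\Theta_i\cap S$ gives $a_0$ margin $1/(16r^2)$ and shows $\mathrm{OPT}\ge1/4$. The indicator of $\Theta_i$ gives $a_i$ margin at least $(1-c/r)/(4r)\ge D$. So the instance is $D$-regular.

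**Lemma 5.** *Every slice $x$ satisfies $\mathbb E f(x\odot Z)\le\mathcal O(L^{1-r})\,\|x\|_1\,\mathbb EZ_0$.*

*Proof.* We first show that, for $0<s\le L^{-2}$,
$$
s^2\,\mathbb E[Z_0^2e^{-sZ_0}]\le\frac{30}L\,\mathbb E[1-e^{-sZ_0}].\tag{6}
$$
Let $v:=\min\{1/s,R\}$. We have $\mathbb E[W^2e^{-sW}]\le2\int_0^Rw^{1/L}e^{-sw}dw\le2v^{1+1/L}$. Since $Z_0^2\le2L^2+2W^2$, the left side of (6) is at most $2s^2L^2+4s^2v^{1+1/L}\le6sv^{1/L}$. On the other hand, $s(L+v)\le2$ and $1-e^{-z}\ge2z/5$ on $[0,2]$. So (5) gives $\mathbb E[1-e^{-sZ_0}]\ge sLv^{1/L}/5$, which proves (6).

Let $x\ne0$. Write $Q_i:=Q_i(x\odot Z)$, $Y_i:=\sum_{\theta\in\Theta_i}x_\theta Z_\theta$, and $\psi_i(t):=t^2\,\mathbb E[Q_ie^{-tY_i}]$. The identity $y^{1-2r}=\frac1{(2r-2)!}\int_0^\infty t^{2r-2}e^{-ty}dt$ and the independence of the blocks give
$$
\mathbb Ef(x\odot Z)\le\int_0^\infty t^{-2}\prod_{i=1}^r\psi_i(t)\,dt.
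$$
We always have $\psi_i(t)\le1$, because $Q_i\le Y_i^2$. For $t\le t_0:=1/(L^2\|x\|_\infty)$, put $p_\theta:=\mathbb E[1-e^{-tx_\theta Z_0}]$. By (6),
$$
\psi_i(t)\le\frac{30}L\sum_{\theta\in\Theta_i}p_\theta\prod_{\theta'\in\Theta_i\setminus\{\theta\}}(1-p_{\theta'})\le\frac{30}L,
$$
since the sum is the probability of exactly one success in independent trials. Finally, $\int_0^\infty t^{-2}\psi_1(t)\,dt\le\mathbb EY_1$, again because $Q_1\le Y_1^2$. Splitting the integral at $t_0$ gives
$$
\mathbb Ef(x\odot Z)\le(30/L)^{r-1}\|x\|_1\,\mathbb EZ_0+L^2\|x\|_\infty .
$$
The lemma follows from $L^2\le2L^{1-r}\,\mathbb EZ_0$. ∎

*Adaptive senders.* For a scheme $\phi$, let $F_\phi(Z):=\sum_sf(\phi(s)\odot Z)\le\|Z\|_1$. Slices sum to $\mathbf 1$, so Lemma 5 gives $\mathbb EF_\phi\le\mathcal O(L^{1-r})\,d\,\mathbb EZ_0$. For the same reason, changing one entry of $Z$ changes $F_\phi$ by at most $2rR$. By McDiarmid's inequality, for large $d$,
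$$
\mathbb P\big[F_\phi>\mathbb EF_\phi+dL^{1-r}\big]\le e^{-d^{1/3}}.\tag{7}
$$

Take an algorithm with $T\le L^{r-1}$ rounds, and play its output in round $T+1$. Draw $Z$ and $\chi$ independently. Consider an auxiliary run in which the receiver is not allowed to play $a_0$. This run is independent of $\chi$. It agrees with the real run until $a_0$ is first a best response to the signal sent.

Fix all the sender's randomness, including that used to draw signals. Each scheme $\phi_t$ of the auxiliary run is then determined by past states and actions. It therefore belongs to a set of at most $(dn)^{T+1}$ schemes that does not depend on $Z$. A union bound with (7), together with the lower bound on $\|Z\|_1$, gives
$$
\mathbb E\big[F_{\phi_t}(Z)/\|Z\|_1\big]=\mathcal O(L^{1-r}).
$$

Given $Z$ and $\phi_t$, signal $s$ is sent with probability $\|\phi_t(s)\odot Z\|_1/\|Z\|_1$. By (4), action $a_0$ is thus a best response in round $t$ of the auxiliary run with probability $\mathcal O(L^{1-r})$.

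If $T+1\le c_nL^{r-1}$ for a small enough $c_n>0$, the real receiver ever plays $a_0$ with probability at most $1/100$. The output then has expected value at most $1/100$. An algorithm with the stated guarantee would have expected value at least $(1-o(1))/16$, a contradiction. ∎

### C.2 Proof of Theorem 3

*Instances.* Let $d':=2^p$, $\Theta:=\{\star\}\cup\mathbb F_2^p$, $\tau:=d^{-1/20}$, $T:=\lfloor d^{1/20}\rfloor$, and $N:=\lceil d^{0.26}\rceil$. For nonzero $S\in\mathbb F_2^p$, let $\chi_S(z):=(-1)^{S\cdot z}$ and $c_S(z):=(3+\chi_S(z))/4$.

The sender gets $1$ if the receiver accepts and $0$ otherwise. Accepting gives the receiver $1$ in state $\star$, rejecting gives $c_S(z)$ in state $z$, and all other entries are $0$. The noisy entry is the one for accepting in $\star$.

Draw $S$ uniformly. Draw $\mathbf z=(z_1,\dots,z_N)$ independently from $\nu_S(z):=(1+\chi_S(z)/3)/d'$. Set
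$$
Z:=\frac14e_\star+\frac3{4N}\sum_{i}\frac{e_{z_i}}{c_S(z_i)},\qquad\mu:=Z/\|Z\|_1.
$$
For a slice $x$, let $A:=x_\star/4$ and $B:=\frac3{4N}\sum_ix_{z_i}$. The receiver accepts if and only if $B\le UA$, where $U$ is uniform in $[1-\tau,1]$. The $Z$-mass of the slice is at most $A+2B$.

With probability $1-o(1)$, a fraction $1/3+o(1)$ of the points have $c_S(z_i)=1/2$, and $\|Z\|_1=5/4+o(1)$. The slices $e_\star$ and $\mathbf 1-e_\star$ then show that the instance is $1/10$-regular. The slice $e_\star+0.99\cdot\mathbb 1[c_S=1/2]$ is always accepted, so $\mathrm{OPT}\ge0.59$.

For a scheme $\phi$, let $P_{\phi,\mathbf z}$ be the law of the state, signal and action in one round, multiplied by $\frac45\|Z\|_1$. Its mean $\bar P_{\phi,S}$ over $\mathbf z$ is the following probability law. The state is $\star$ with probability $1/5$, and otherwise uniform in $\mathbb F_2^p$. The signal is drawn from $\phi$. The action is computed from $N$ fresh points drawn from $\nu_S$, with the first one replaced by the state when this is not $\star$.

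Let $Q_\phi$ be the same law with uniform points. It is the mean measure of the construction with the constant $3/4$ in place of $c_S$. There, an accepted slice has $Z$-mass $A+\frac43B\le\frac73A$, and the values of $A$ sum to $1/4$ over signals. Hence
$$
Q_\phi(\text{accept})\le\tfrac45\cdot\tfrac73\cdot\tfrac14=\tfrac7{15}.\tag{8}
$$

*The mean hides $S$.* Fix a slice $x$ and sort $\mathbb F_2^p$ by $x_z$. Let $\Gamma_S$ be the largest absolute prefix sum of $\chi_S$ in this order. Given $U$, acceptance is a threshold event for $\sum_ix_{z_i}$. So replacing one point drawn from $\nu_S$ by a uniform one changes its probability by at most $\Gamma_S/d'$.

By Parseval's identity, each prefix sum has second moment at most $2d'$ over $S$. Consider the at most $d'^{1/3}$ prefixes whose lengths are positive multiples of $\lceil d'^{2/3}\rceil$. Summing their second moments, and rounding the other prefixes down, gives $\mathbb E_S\Gamma_S=\mathcal O(d^{2/3})$. Therefore every scheme satisfies
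$$
\mathbb E_S\,\mathrm{TV}(\bar P_{\phi,S},Q_\phi)=\mathcal O(Nd^{-1/3}).\tag{9}
$$

*Concentration.* Inserting a point $z$ adds mass at most $3\phi_z(s)/(2N)$ to signal $s$. It changes the acceptance probability of $s$ only if $B\le A$ beforehand. In that case the old mass of $s$ is at most $3A$, and, if $A>0$, the change is at most $3\phi_z(s)/(4N\tau A)$. Summing over $s$, replacing one point changes $P_{\phi,\mathbf z}(E)$ by at most $8/(N\tau)$, for any event $E$. By McDiarmid's inequality, some $\lambda=\mathcal O(\tau^{-1}\sqrt{T\log d/N})$ satisfies
$$
\mathbb P_{\mathbf z}\big[|P_{\phi,\mathbf z}(E)-\bar P_{\phi,S}(E)|>\lambda\big]\le(2d)^{-T-2}.\tag{10}
$$

*Adaptive senders.* By averaging, we may assume that schemes are chosen deterministically from the history. Play the output in round $T+1$, and fix $S$. A history $H=(\theta^j,s^j,a^j)_{j\le t}$ has probability $W(H)\prod_j\phi_{j,\theta^j}(s^j)$, where
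$$
W(H):=\mathbb E_{\mathbf z}\prod_j\mu_{\theta^j}\,\mathbb P[a^j\mid\phi_j(s^j),\mathbf z].
$$
The products $\prod_j\phi_{j,\theta^j}(s^j)$ sum to $(2d)^t$ over histories of length $t\le T$. So the histories with $W(H)<(2d)^{-T-1}$ have total probability at most $1/(2d)$.

Given any other history, the posterior of $\mathbf z$ has density at most $(2d)^{T+1}$ with respect to its prior. Apply (10) to $E$ and to the whole space. It follows that the conditional law of the next round is within $\mathcal O(\lambda+1/d)$ of $\bar P_{\phi_{t+1},S}$ in total variation.

Now couple the real process, round by round, with a reference process in which each round is drawn from $Q_{\phi_t}$. The reference process does not depend on $S$, so (9) applies to its schemes. Averaged over $S$, the two processes differ with probability
$$
\mathcal O\big(T(\lambda+1/d+Nd^{-1/3})\big)=o(1).
$$
By (8), the output has expected value at most $7/15+o(1)$. An algorithm with the stated guarantee would achieve at least $0.9\cdot0.54-o(1)>7/15$, a contradiction. ∎

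## D Omitted proofs from Section 6

**Proof of Theorem 4.** In both parts we take $\mathcal U_\kappa=\mathcal U$. In Algorithm 1, $d$ enters only through the probing scheme and `Sketch-Cut`.

*Known prior.* Discard the states of probability zero, and let $M':=\lceil8k/D\rceil$. Define the probing scheme from
$$
X:=\sum_{j\le k}i_je_{\theta_j}/\mu_{\theta_j},
$$
where $\theta_j\sim\mu$ and the $i_j$ are uniform in $\{1,\dots,M'\}$, all independent. Then $\mathbb E[X_\theta]=k(M'+1)/2\le kM'$ for every $\theta$.

By (2), with probability at least $\frac12(D/(2mM'))^k$ the tuple is good and $|i_j-M'\lambda_j|\le1$ for all $j$. In that case $g_a(X)\ge M'D/4-k\ge M'D/8$. The last step in the proof of Lemma 1 then gives $g_a(\bar y^a)\ge2\delta$ with
$$
\delta=\frac D{32k}\Big(\frac{D}{2mM'}\Big)^k,\qquad\text{so that}\quad 1/\delta=(k/D)^{\mathcal O(k)}.
$$

In `Sketch-Cut`, draw $\bar x$ as before. The sender can list the at most $n|\mathcal U|$ functionals that $\ell_{ab}$ could be. Almost surely, distinct ones take distinct values at $\bar x$. If $g_a(y^a)\ge\delta$, then $G(\bar x)$ is one of the listed values in $(0,2/\delta]$. A binary search with $t$ chosen strictly between consecutive such values identifies $\ell_{ab}$ exactly in $\mathcal O(\log(n|\mathcal U|))$ queries. Return this functional, or $0$ if no listed value lies in the interval. Both claims of Lemma 4 hold, and the proof of Theorem 1 gives the first bound.

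*Known utilities.* Let $\delta:=D/2$. In Phase 1, for each $a$, use the labels $\alpha^t\in[0,1]$ that maximize $\min_{b\ne a}\widehat{\mathbb E}[\alpha h_{ab}]$. If $a\in\mathcal A_D$, fix a slice $x$ with $g_a(x)\ge D$. By Hoeffding's inequality, the labels $x_{\theta^t}$ show that this maximum is at least $7\delta/4$, with the same probability as before. The proof of Lemma 2 uses nothing else about the labels, so the lemma still holds.

Next, observe $\mathcal O(\sigma^{-2}\log(n|\Phi|))$ fresh states. With probability at least $0.9$, they estimate $V(x)$ and all the $g_{ab}(z^a)$ within $\sigma$ for every candidate, where $z^a$ is defined in Line 3. Among the candidates whose estimates of $g_{ab}(z^a)$ all exceed $\sigma$, pick one maximizing $\widehat V$, and return its scheme as in Line 4.

The chosen candidate has $g_a(z^a)>0$, so $a(z^a)=a$ for every action it uses. The candidate $x^\circ$ is eligible, because its slices satisfy $g_a(z^a)\ge4\sigma/(1+7n\epsilon)>2\sigma$. The value bound and the repetition step in the proof of Theorem 1 now give the second bound. ∎
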